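\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\pt}{\partial_t}
\newcommand{\pnu}{\partial_\nu}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}
\def\Fin{\hfill$\Box$}

\title{\bf Local exact controllability to bounded Navier--Stokes trajectories\\ in planar Lipschitz, convex and polyhedral domains}
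\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider viscous incompressible flows with no-slip walls, controlled by a force supported in an arbitrary open set. The domain is any bounded Lipschitz domain of the plane, or a bounded Lipschitz domain of $\R^3$ that is locally $C^1$-diffeomorphic to a convex set or to a polyhedron. We prove that the Oseen system with bounded measurable coefficients, depending on space and time, is null controllable in any time. We deduce local exact controllability to bounded trajectories for weak solutions of the Navier--Stokes equations. The main tools are a local Carleman inequality for the Stokes resolvent, with a weight that is not constant on the wall, and a Morawetz estimate that keeps part of the energy away from the most singular boundary points.
\end{abstract}

\tableofcontents

\section{Introduction}

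Throughout, $\Om\subset\R^d$ is a bounded connected Lipschitz domain with $d=2$ or $3$, $\omega\subset\Om$ is a non-empty open set and $T>0$. We write $Q:=\Om\times(0,T)$, $Q_\omega:=\omega\times(0,T)$ and $\Sigma:=\partial\Om\times(0,T)$. The closures in $L^2$ and in $H^1$ of the divergence-free fields of $C_c^\infty(\Om)^d$ are denoted by $H$ and $V$.

We are interested in the controlled Navier--Stokes system
\begin{equation}\label{NS}
\begin{cases}
\pt y-\Delta y+\nabla\cdot(y\otimes y)+\nabla\pi=f+v\one_\omega,\quad \nabla\cdot y=0&\text{in }Q,\\
y=0\ \text{ on }\Sigma,\qquad y(\cdot\,,0)=y_0&\text{in }\Om,
\end{cases}
\end{equation}
where $f\in L^2(Q)^d$ is given, and in the Oseen system
\begin{equation}\label{Oseen}
\begin{cases}
\pt y-\Delta y+\nabla\cdot(b_1\otimes y+y\otimes b_2)+\nabla\pi=v\one_\omega,\quad \nabla\cdot y=0&\text{in }Q,\\
y=0\ \text{ on }\Sigma,\qquad y(\cdot\,,0)=y_0&\text{in }\Om .
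\end{cases}
\end{equation}
A \emph{weak solution} is a weakly continuous $H$-valued function in $L^\infty(0,T;H)\cap L^2(0,T;V)$ that satisfies the equation when tested against elements of $V$.

Our geometric hypothesis is the following.
\begin{itemize}
\item[\bf(G)] Either $d=2$, or $d=3$ and every point of $\partial\Om$ has an open neighborhood $O$ with a $C^1$ diffeomorphism $\Psi:O\to\Psi(O)$ such that $\Psi(\Om\cap O)=D\cap\Psi(O)$, where $D$ is a bounded convex domain or a Lipschitz polyhedron.
\end{itemize}
A Lipschitz polyhedron is a bounded Lipschitz domain whose boundary is a finite union of triangles. In the plane, (G) is no restriction. In $\R^3$ it holds for all convex domains, all $C^1$ domains and all Lipschitz polyhedra, straight or curved, whatever their angles.

\begin{theorem}\label{thm:obs}
Assume {\rm(G)} and let $M\geq0$. There exist $\alpha=\alpha(\Om)>0$ and $C=C(\Om,\omega,M)$ with the following property. If $0<T\leq1$ and $u\in C^0([0,T];H)\cap L^2(0,T;V)$ is a weak solution of
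\begin{equation}\label{ineq}
\pt u-\Delta u+\nabla p=F,\qquad |F|\leq M(|u|+|\nabla u|)\quad\text{a.e. in }Q,
\end{equation}
then
\[
\|u(\cdot\,,T)\|_{L^2(\Om)}\leq \exp(CT^{-\alpha})\,\|u\|_{L^2(Q_\omega)} .
\]
\end{theorem}

\begin{corollary}\label{cor:oseen}
Assume {\rm(G)} and let $b_1,b_2\in L^\infty(Q)^d$. For every $y_0\in H$ there is $v\in L^2(Q_\omega)^d$ such that the solution of \eqref{Oseen} vanishes at time $T$. If $T\leq1$, one can have $\|v\|_{L^2(Q_\omega)}\leq\exp(CT^{-\alpha})\|y_0\|_{L^2(\Om)}$, where $C$ depends only on $\Om$, $\omega$ and a bound for $\|b_1\|_\infty+\|b_2\|_\infty$.
\end{corollary}

\begin{theorem}\label{thm:NS}
Assume {\rm(G)}. Let $\bar y\in L^\infty(Q)^d$ be a weak solution of \eqref{NS} with $v=0$ and initial state $\bar y_0$. There is $\eps>0$ such that, for every $y_0\in H$ with $\|y_0-\bar y_0\|_{L^2(\Om)}\leq\eps$, there exist $v\in L^2(Q_\omega)^d$ and a weak solution $y$ of \eqref{NS} with
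\[
y(\cdot\,,T)=\bar y(\cdot\,,T).
\]
\end{theorem}

We denote by $A$ the Stokes operator and by $\mathbb P$ the orthogonal projection onto $H$. The $L^2$ norm on a set $S$ is $\|\cdot\|_S$, and the index is omitted for the whole domain of definition. Velocity fields and sources are extended by zero outside $\Om$. We put $\delta(x):=\dist(x,\R^d\setminus\Om)$. The positive constants $c$ and $C$ may change from line to line.

\subsection{Literature}

In smooth domains, local exact controllability to trajectories with no-slip conditions is due to Imanuvilov~\cite{Im} and to Fern\'andez-Cara, Guerrero, Imanuvilov and Puel~\cite{FGIP}; see also~\cite{IPY}. The proofs use global Carleman inequalities of Fursikov--Imanuvilov type~\cite{FI}. For the Stokes system in smooth domains, Chaves-Silva and Lebeau~\cite{CL} proved a spectral inequality and obtained the cost $e^{C/T}$; see~\cite{CFS} for controls with $d-1$ components. A local result is also the last step in the recent work~\cite{Global} on global controllability.

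Computations, however, are usually made in domains with corners. The starting point of this paper is the work of Fern\'andez-Cara, Morales and Souza~\cite{FMS}, who compute null controls of the Stokes system in a square by Lagrangian methods with Carleman weights. The results just quoted do not cover that domain. Because of the pressure, their weights have to be constant on the wall, and they must also have a non-zero gradient there. No $C^1$ function has both properties at a corner.

For the heat equation, Apraiz, Escauriaza, Wang and Zhang~\cite{AEWZ} proved null controllability in locally star-shaped Lipschitz domains, including convex domains and polyhedra. Their proof rests on a three-ball inequality for harmonic functions and on eigenfunction expansions, so it does not treat a pressure or time-dependent coefficients. In the study of the rectangle in~\cite{CMSZ}, the corners lie at the ends of the controlled sides. Away from the wall, unique continuation for the Stokes system goes back to Fabre and Lebeau~\cite{FL}, and three-ball inequalities can be found in~\cite{LUW}.

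We know of no earlier result on exact controllability to general bounded trajectories when the no-slip wall has a corner away from the control. For a general convex domain of $\R^3$, Corollary~\ref{cor:oseen} appears to be new even when $b_1=b_2=0$.

\subsection{Plan of the paper}

Roughly speaking, we must show that a solution of frequency $\mu$ cannot be smaller than $\exp(-\mu^{3/2})$ in $\omega$, relative to its size in $\Om$. Any exponent below $2$ would be enough for the strategy of Lebeau and Robbiano~\cite{LR}. There are three ingredients.
\begin{itemize}
\item Smallness propagates up to the wall in balls where the wall is locally almost flat and is star-shaped about the center.
\item Under (G), such balls approach most boundary points at most scales. Smallness therefore reaches all of $\Om$, except for a thin boundary layer and a union of balls whose radii have a small sum.
\item After multiplication by a suitable weight in time, the solution is a quasimode of $A$ on average. A quasimode cannot be concentrated on such an exceptional set.
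\end{itemize}
Section~\ref{sec:mor} contains the estimate for quasimodes. The Carleman inequality is proved in Section~\ref{sec:car}, and the scales are counted in Section~\ref{sec:geo}. Theorem~\ref{thm:obs} is proved in Section~\ref{sec:obs} and the control results in Section~\ref{sec:con}. Section~\ref{sec:end} collects some comments and open questions.

\section{Non-concentration of quasimodes at the boundary}\label{sec:mor}

We recall three classical facts. In the last two, $D$ is a smooth bounded domain and $C$ depends only on its Lipschitz character.
\begin{enumerate}
\item[(i)] There are smooth domains $\Om_n\subset\Om$ with uniform Lipschitz character such that each compact subset of $\Om$ lies in $\Om_n$ for large $n$. There is also a field $Y\in C_c^\infty(\R^d)^d$ with $Y\cdot\nu\geq c>0$ on every $\partial\Om_n$. See~\cite{Ve}.
\item[(ii)] If $h\in H^2(D)$ is harmonic, then $\|\nabla h\|_{\partial D}\leq C\|\pnu h\|_{\partial D}$. See~\cite{Ke}.
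\item[(iii)] If $p\in H^1(D)$ is harmonic and a measure $\mathfrak m$ on $D$ satisfies $\mathfrak m(B(x,r))\leq r^{d-1}$ for all $x\in\partial D$ and $r>0$, then $\int_D|p|^2d\mathfrak m\leq C\|p\|^2_{\partial D}$. See~\cite{Da,Ke}.
\end{enumerate}

For $\sigma\geq1$ and $u\in D(A)$, set
\[
\cE_\sigma(u):=\sigma^2\|u\|^2+\|(A-\sigma^2)u\|^2 .
\]
The next proof combines Rellich identities, as used for the Stokes system in~\cite{FKV}, with Morawetz multipliers, as used for the Helmholtz equation in~\cite{PV}. Hypothesis (G) is not needed.

\begin{proposition}\label{prop:mor}
There is $C=C(\Om)$ such that, for all $\sigma\geq1$, $u\in D(A)$, $x_0\in\partial\Om$ and $r>0$,
\[
\sigma^2\int_{B(x_0,r)}|u|^2\,dx\leq Cr\,\cE_\sigma(u).
\]
\end{proposition}

\begin{proof}
Let $u_n$ be the orthogonal projection of $u$ onto $V(\Om_n)$ for the Dirichlet scalar product. The Stokes operator of $\Om_n$ maps $u_n$ to the $L^2$ projection of $Au$ onto $H(\Om_n)$. These two projections converge to $u$ and $Au$. It is therefore enough to prove the estimate in $D=\Om_n$, with a constant independent of $n$.

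In $D$ we have $u\in H^2$ and
\begin{equation}\label{quasi}
-\Delta u+\nabla p-\sigma^2u=g:=(A-\sigma^2)u,
\end{equation}
where $p\in H^1$ is harmonic and $\int_{\partial D}p=0$. We may take $u$ real. Write $\cE=\cE_\sigma(u)$ and $B_r=B(x_0,r)$. Note that $\|\nabla u\|^2\leq2\cE$. On $\partial D$, we have $\partial_ju=\nu_j\pnu u$ and hence $\pnu u\cdot\nu=\nabla\cdot u=0$.

\emph{Step 1: The normal derivative.} The field $(Y\cdot\nabla)u-(u\cdot\nabla)Y+(\nabla\cdot Y)u$ is divergence-free and tangent to $\partial D$, so it is orthogonal to $\nabla p$. Multiply \eqref{quasi} by this field and integrate by parts. The only boundary term is $-\frac12\int_{\partial D}(Y\cdot\nu)|\pnu u|^2$. All the other terms are bounded by $C(\|u\|_{H^1}^2+\sigma^2\|u\|^2+\|g\|^2)$. Thus
\begin{equation}\label{rellich}
\|\pnu u\|^2_{\partial D}\leq C\cE .
\end{equation}

\emph{Step 2: The pressure.} Let $h$ be harmonic with $\pnu h=p$ on $\partial D$. The field $\nabla h$ is harmonic and orthogonal to $Au$. Therefore
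\[
\int_{\partial D}p^2=\int_D\nabla p\cdot\nabla h=\int_D\Delta u\cdot\nabla h=\int_{\partial D}\pnu u\cdot\nabla h .
\]
By (ii) and \eqref{rellich}, $\|p\|_{\partial D}^2\leq C\cE$. Fact (iii), applied to a multiple of $|x-x_0|^{-1}dx$, gives
\begin{equation}\label{press}
\int_D\frac{p^2}{|x-x_0|}\,dx\leq C\cE .
\end{equation}

\emph{Step 3: The Morawetz identity.} Let $a:=(r^2+|x-x_0|^2)^{1/2}$, so that $\nabla^2a\geq r^2a^{-3}\,\mathrm{Id}$ and $|\nabla^ka|\leq Ca^{1-k}$. Put $I:=\sum_i\int_D\nabla^2a(\nabla u_i,\nabla u_i)$. Multiplying \eqref{quasi} by $q:=(\nabla a\cdot\nabla)u+\frac12u\Delta a$, we find
\[
I=\frac14\int_D|u|^2\Delta^2a+\frac12\int_{\partial D}\pnu a\,|\pnu u|^2+\int_Dp\Big(\nabla^2a:\nabla u+\frac12u\cdot\nabla\Delta a\Big)+\int_Dg\cdot q .
\]
The Cauchy--Schwarz inequality for the positive form $\nabla^2a$ gives $|\nabla^2a:\nabla u|^2\leq\Delta a\sum_i\nabla^2a(\nabla u_i,\nabla u_i)$. By \eqref{press}, the pressure term is then at most $C\cE^{1/2}(I+\int a^{-3}|u|^2)^{1/2}$. Using \eqref{rellich} and $a^{-2}\leq1+a^{-3}$, we get $I\leq C\cE+C\int a^{-3}|u|^2$. Together with \eqref{press}, this yields
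\begin{equation}\label{mor1}
\frac1r\int_{B_{2r}\cap D}(|\nabla u|^2+p^2)\leq C\cE+C\int_Da^{-3}|u|^2 .
\end{equation}

\emph{Step 4: Conclusion.} For $K\geq1$, let $S:=\sup_{r\geq K/\sigma}\sigma^2r^{-1}\|u\|^2_{B_r}$, which is finite. Let $r\geq K/\sigma$. A dyadic decomposition bounds the last integral in \eqref{mor1} by $CS/K^2$.

Test \eqref{quasi} with $\chi u$, where $0\leq\chi\leq1$, $\chi=1$ on $B_r$, $\chi=0$ outside $B_{2r}$ and $|\nabla\chi|\leq1/r\leq\sigma$. This gives
\[
\sigma^2\|u\|_{B_r}^2\leq\|\nabla u\|^2_{B_{2r}}+\sigma\|u\|_{B_{2r}}\big(\sigma^{-1}\|g\|+\|\nabla u\|_{B_{2r}}+\|p\|_{B_{2r}\cap D}\big).
\]
Since $\sigma^{-2}\|g\|^2\leq r\cE$, Young's inequality and \eqref{mor1} imply $S\leq C(\cE+S/K^2)$. We fix $K$ so large that $S\leq C\cE$. This proves the result for $r\geq K/\sigma$.

If $r<K/\sigma$, we use that $u$ vanishes on a fixed proportion of $B_r$. Poincar\'e's inequality and \eqref{mor1} give
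\[
\sigma^2\|u\|^2_{B_r}\leq C\sigma^2r^2\|\nabla u\|^2_{B_{K/\sigma}}\leq C\sigma r^2\cE\leq Cr\cE . \qedhere
\]
\end{proof}

\section{A Carleman inequality for the Stokes resolvent}\label{sec:car}

Fix $c_0\in(0,1/4)$ such that every point of $\partial\Om$ is the vertex of an open circular cone contained in $\Om$, of fixed height and of half-aperture $\arcsin(2c_0)$.

Let $\theta\in(0,1/2]$ and $\eps>0$. We call a ball $B(z,R)$ \emph{$(\theta,\eps)$-regular} if $\delta(z)\geq c_0R$ and, for every $x_0\in\partial\Om\cap\overline{B(z,R)}$, there is a unit vector $e$ such that:
\begin{itemize}
\item $(z-x_0)\cdot e\geq c_0R$;
\item in $B(x_0,c_0\theta R/4)$, the set $\Om$ is the region above the graph of an $\eps$-Lipschitz function, with $e$ as vertical direction.
\end{itemize}
A ball whose closure lies in $\Om$ is regular for all parameters.

In this section $B(0,1)$ is regular. Constants depend only on $d$, $c_0$ and $\theta$, so the results can be rescaled. We set
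\begin{gather*}
\cA:=\{c_0/2<|x|<1-\theta/4\},\qquad \cO:=\{c_0/8<|x|<1\}\setminus\cA,\\
\phi(x):=|x|^{-7},\qquad E:=e^{\tau\phi},\qquad \rho:=\min\{\delta+\tau^{-1},\tau^{-1/2}\},
\end{gather*}
where $\tau$ is large. For $\lambda\in\mathbb C$, we write
\[
N_{\tau,\lambda}(u):=\big((\tau^2+|\lambda|)|u|^2+|\nabla u|^2\big)^{1/2}.
\]

\subsection{A scalar estimate}

The usual Carleman inequality loses a factor $\tau^{1/2}$ with respect to an elliptic estimate. The factor $\rho$ removes this loss at distance $1/\tau$ from the wall.

\begin{lemma}\label{lem:scalar}
There exist $\eps_0,\tau_0,C>0$ with the following property. Suppose that $B(0,1)$ is $(\theta,\eps_0)$-regular, $\tau\geq\tau_0$, $|\re\lambda|\leq\tau^2$ and $m\in\{1,2\}$. Let $f\in H^1(\R^d)$ and $G=(G_0,G')\in L^2(\R^d)^{1+d}$ be supported in
\[
\mathcal K:=\{c_0/4\leq|x|\leq1-\theta/8,\ \delta(x)\geq1/\tau\},
\]
and let $(\lambda-\Delta)f=\tau G_0+\nabla\cdot G'$. Then
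\[
\|E\rho^{-m-1}N_{\tau,\lambda}(f)\|\leq C\tau\|E\rho^{-m}G\| .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Sources in $L^2$.} We show that, for $f\in C_c^\infty(\Om\cap\{c_0/8<|x|<1-\theta/16\})$,
\begin{equation}\label{L2car}
\|E\rho^{-m-1}(\tau|f|+|\nabla f|)\|\leq C\|E\rho^{-m}(\lambda-\Delta)f\| .
\end{equation}
Since $\rho^{-1}\geq\tau^{1/2}$, commutators with a partition of unity independent of $\tau$ can be absorbed. We may thus assume that $f$ is supported either at a fixed distance from $\partial\Om$, or in $B(x_0,c_0\theta/8)$ with $x_0\in\partial\Om\cap B(0,1)$. We treat the second case. In the first one $\rho$ is constant, and the same computation applies with the function $g$ below replaced by $0$.

Take coordinates in which $e$ is vertical and $\Om=\{x_d>\gamma(x')\}$ near $x_0$, where $\gamma$ is $\eps_0$-Lipschitz on $\R^{d-1}$. Let $\Gamma(x',s)$ be the mollification of $\gamma$ at scale $s$. Then $|\nabla^k\Gamma|\leq C\eps_0s^{1-k}$ for $1\leq k\leq4$. Define $s=s(x)$ by
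\[
s+\Gamma(x',s)=x_d+(\eps_0\tau)^{-1}.
\]
On the support of $f$, the function $s$ is comparable to $\delta+(\eps_0\tau)^{-1}$. Implicit differentiation gives
\[
|\nabla s-e|\leq C\eps_0,\qquad|\nabla^ks|\leq C\eps_0s^{1-k}\quad(2\leq k\leq4).
\]
Put $g(s):=\log(\tau^{1/2}+s^{-1})$ and $\Phi:=\tau\phi+m\,g(s)$. We have
\[
g''(s)\geq\frac{|g'(s)|}{s}=\frac1{s^2(1+\tau^{1/2}s)},\qquad|g^{(k)}(s)|\leq Cs^{-k}\quad(1\leq k\leq4).
\]
With $n:=-x/|x|$, it follows that
\[
\nabla\Phi=\tau\big(7|x|^{-8}n+O(\eps_0)\big),\qquad
\nabla^2\Phi=7\tau|x|^{-9}(9\,n\otimes n-\mathrm{Id})+m\,g''(s)\big(e\otimes e+O(\eps_0)\big).
\]
Regularity of the ball gives $n\cdot e\geq c_0/2$. Let $h:=7\tau|x|^{-9}+c_0^2g''(s)/64$, which is comparable to $\tau+s^{-2}$. For small $\eps_0$ and large $\tau$, we obtain
\begin{gather*}
|\nabla\Phi|\geq6\tau,\qquad\nabla^2\Phi\geq-h\,\mathrm{Id},\qquad\nabla^2\Phi(\nabla\Phi,\nabla\Phi)\geq7h|\nabla\Phi|^2,\\
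h^2+|\Delta h|+|\Delta^2\Phi|\leq C\eps_0^2\tau^2h .
\end{gather*}

Let $\psi:=e^\Phi f$ and $S:=-\Delta-|\nabla\Phi|^2+\re\lambda$. The operator $S$ is the symmetric part of $e^\Phi(\lambda-\Delta)e^{-\Phi}$. The antisymmetric part is $2\nabla\Phi\cdot\nabla+\Delta\Phi+i\operatorname{Im}\lambda$. Expanding the square and integrating by parts, we get
\begin{align*}
\|e^\Phi(\lambda-\Delta)f\|^2&\geq\|S\psi\|^2+\int4\nabla^2\Phi(\nabla\psi,\nabla\bar\psi)+\int\big(4\nabla^2\Phi(\nabla\Phi,\nabla\Phi)-\Delta^2\Phi\big)|\psi|^2\\
&\geq\|S\psi\|^2-4\int h|\nabla\psi|^2+27\int h|\nabla\Phi|^2|\psi|^2 .
\end{align*}
On the other hand,
\begin{align*}
\int h|\nabla\psi|^2&=\re\int h\bar\psi\,S\psi+\int\Big(h(|\nabla\Phi|^2-\re\lambda)+\frac12\Delta h\Big)|\psi|^2\\
&\leq\frac18\|S\psi\|^2+2\int h|\nabla\Phi|^2|\psi|^2 .
\end{align*}
Hence $\int h(|\nabla\psi|^2+|\nabla\Phi|^2|\psi|^2)\leq\|e^\Phi(\lambda-\Delta)f\|^2$. Now fix $\eps_0$. Then $h$ is comparable to $\rho^{-2}$ and $e^\Phi$ to $E\rho^{-m}$, and \eqref{L2car} follows.

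\emph{Step 2: Sources in divergence form.} The weight $W:=E\rho^{-m-1}$ satisfies $|\nabla W|\leq C\tau W$ in $\cA\cup\cO$, and so does $E\rho^{-m}$. Test the equation with $W^2\bar f$ and take real and imaginary parts. This gives
\begin{equation}\label{wen}
\|WN_{\tau,\lambda}(f)\|\leq C\tau\|Wf\|+C\|WG\| .
\end{equation}
Let $f_1$ be the mollification of $f$ at scale $\kappa/\tau$, with $\kappa<1$. The weights vary by a bounded factor at this scale. Using \eqref{L2car} for $f_1$, we obtain
\[
\tau\|W(f-f_1)\|\leq C\kappa\|W\nabla f\|,\qquad\tau\|Wf_1\|\leq C\kappa^{-1}\tau\|E\rho^{-m}G\| .
\]
We insert these bounds in \eqref{wen}, fix a small $\kappa$ and use $\rho^{-1}\leq\tau$.
\end{proof}

\subsection{The estimate at the wall}

The no-slip condition enters through a Liouville theorem. It plays the role of the Lopatinskii condition in the theory of Carleman inequalities for smooth boundaries; see~\cite{BL}.

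Let $b=(b',b_d)\in\R^d$ with $b_d>0$. We say that a function $f$ on $\R^d_+=\{x_d>0\}$ is \emph{$b$-tempered} if $(1+|x|)^{-5}e^{b\cdot x}f\in L^2(\R^d_+)$.

\begin{lemma}\label{lem:liou}
Let $u$ be a $b$-tempered divergence-free field, smooth in $\overline{\R^d_+}$. Then $u=0$ in each of the following cases:
\begin{enumerate}
\item[\rm(a)] $\lambda u-\Delta u+\nabla p=0$ for some $\lambda\in\mathbb C$ and some $p$, and $u=0$ on $\{x_d=0\}$;
\item[\rm(b)] $\curl u=0$, and $u_d=0$ on $\{x_d=0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with a scalar claim. Let $q\in\{1,2\}$ and $P:=\prod_{i=1}^q(\Delta-\lambda_i)$, with $\lambda_i\in\mathbb C$. If $f$ is smooth up to the boundary and $b$-tempered, $Pf=0$, and $\partial_d^jf=0$ on $\{x_d=0\}$ for $j<q$, then $f=0$.

To see this, let $\hat f(\xi,z)$ be the Fourier transform in $x'$ and the Laplace transform in $x_d$ of $e^{b'\cdot x'}f$. It is holomorphic in $\{\re z>-b_d\}$, with values in $\mathcal S'(\R^{d-1})$. The operator $P$ maps the extension of $f$ by zero to a sum of layers on $\{x_d=0\}$ of order less than $q$. Therefore
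\[
\Pi(\xi,z)\hat f(\xi,z)=\sum_{j<q}g_j(\xi)z^j,\qquad\Pi(\xi,z):=\prod_{i=1}^q\big(z^2-(\xi+ib')\cdot(\xi+ib')-\lambda_i\big),
\]
for some distributions $g_j$.

Fix $\xi_0$. The polynomial $\Pi(\xi_0,\cdot)$ is even, so it has $q'\geq q$ roots with $\re z\geq0$, counted with multiplicity. Take a contour in $\{\re z>-b_d\}$ that encloses exactly these roots. For $\xi$ near $\xi_0$ we can write $\Pi=\Pi_+\Pi_-$, where the factors are smooth in $\xi$ and $\Pi_+$ is the monic polynomial with the $q'$ enclosed roots. By Cauchy's theorem,
\[
\sum_{j<q}g_j\oint\frac{z^{j+l}}{\Pi_+}\,dz=\oint z^l\,\Pi_-\hat f\,dz=0\qquad(l\geq0).
\]
Now $\oint z^k\Pi_+^{-1}dz$ equals $0$ for $k<q'-1$ and $2\pi i$ for $k=q'-1$. The choices $l=q'-q,\dots,q'-1$ show successively that all the $g_j$ vanish near $\xi_0$. Hence $\hat f$ vanishes near $\xi_0$, first for large $z$ and then for all $z$. The claim is proved.

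In case (a), we have $\Delta(\Delta-\lambda)u_d=0$, and $u_d=\partial_du_d=0$ on the boundary. Thus $u_d=0$ and $\partial_dp=0$. The field $(\Delta-\lambda)u=\nabla p$ is then independent of $x_d$. Its pairings with the upward translates of a test function tend to zero, because $b_d>0$. So it vanishes, and the claim with $q=1$ gives $u=0$.

In case (b), $u_d$ is harmonic and hence zero. Then $\partial_du=\nabla u_d=0$, and the decay in $x_d$ gives $u=0$.
\end{proof}

In the next lemma, $B_K=B(0,K)$. The important point is that the estimate is uniform in $\operatorname{Im}\lambda$.

\begin{lemma}\label{lem:wall}
For all $\eta>0$ and $L\geq1$, there is $K\geq6$ with the following property. Let $D=\{x_d>\gamma(x')\}$, where $\gamma(0)=0$ and $\gamma$ is $K^{-1}$-Lipschitz. Let $|b|\leq L$, $b_d\geq1/L$ and $|\re\lambda|\leq1$. Suppose that $u\in H^1(B_K)^d$ is divergence-free, vanishes outside $D$, and solves $\lambda u-\Delta u+\nabla p=F$ in $D\cap B_K$. Then
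\[
\int_{B_4}e^{2b\cdot x}N_{1,\lambda}(u)^2\leq\eta\int_{B_K}\frac{e^{2b\cdot x}N_{1,\lambda}(u)^2}{(1+|x|)^{10}}+K\int_{B_K}e^{2b\cdot x}|F|^2 .
\]
\end{lemma}

\begin{proof}
Suppose that there are counterexamples with $K=k\to\infty$. Normalize them so that the left-hand side equals $1$. Put $s_k:=(1+|\lambda_k|)^{1/2}$ and $U_k:=s_ku_k$. Then $U_k$ and $\nabla u_k$ are bounded in $L^2_{\rm loc}$, and $F_k\to0$ in $L^2_{\rm loc}$. Along a subsequence, $b_k\to b$ and $U_k\rightharpoonup U$. The limit is $b$-tempered, is divergence-free in $\R^d$, and vanishes for $x_d<0$.

We claim that $U=0$. If $\lambda_k$ has a finite limit $\lambda$ along a subsequence, then $U\in H^1_{\rm loc}(\R^d)$ solves the homogeneous problem in Lemma~\ref{lem:liou}(a). It is smooth up to the flat boundary by the regularity theory of the Stokes system~\cite{Ga}, so it vanishes. If $|\lambda_k|\to\infty$, we divide the weak formulation by $s_k$. In the limit, $U$ is orthogonal to all divergence-free test fields in $\R^d_+$, so it is curl-free there. Reflect its tangential components evenly and its normal component oddly. The result is divergence-free and curl-free in $\R^d$, hence smooth, and Lemma~\ref{lem:liou}(b) applies.

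It follows that $U_k\rightharpoonup0$ and, by Rellich's theorem, that $u_k\to0$ in $L^2_{\rm loc}$. Take $0\leq\chi\in C_c^\infty(B_6)$ with $\chi=1$ on $B_4$. For large $k$, the sets $D_k\cap B_6$ are star-shaped with respect to a fixed ball. The function $u_k\cdot\nabla\chi=\nabla\cdot(\chi u_k)$ has zero mean. Bogovskii's theorem~\cite[Chapter~III]{Ga} provides $g_k\in H^1_0(D_k\cap B_6)^d$ with
\[
\nabla\cdot g_k=u_k\cdot\nabla\chi,\qquad\|g_k\|_{H^1}\leq C\|u_k\|_{B_6}.
\]
Testing the equation with $\chi u_k-g_k$, we get
\[
\int\chi\big(\lambda_k|u_k|^2+|\nabla u_k|^2\big)=\frac{\lambda_k}{s_k^2}\int U_k\cdot\overline{s_kg_k}+o(1).
\]
The sequence $s_kg_k$ is bounded in $H^1_0(B_6)$, hence precompact in $L^2$. So the right-hand side tends to zero. Taking real and imaginary parts and using $|\re\lambda_k|\leq1$, we find that $N_{1,\lambda_k}(u_k)\to0$ in $L^2(B_4)$. This contradicts the normalization.
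\end{proof}

\subsection{The inequality for the system}

\begin{proposition}\label{prop:car}
There exist $\eps(\theta),\tau_1,C>0$ such that the following holds. Suppose that $B(0,1)$ is $(\theta,\eps(\theta))$-regular, $\tau\geq\tau_1$ and $|\re\lambda|\leq\tau^2$. If $u\in V$ solves $\lambda u-\Delta u+\nabla p=F$ in $\Om$, with $F\in L^2(\Om)^d$, then
\[
\|E\rho^{-1}N_{\tau,\lambda}(u)\|_{\cA}\leq C\|E\rho^{-1}F\|_{\cA}+C\tau^2\big\|E\,(N_{\tau,\lambda}(u)+|F|)\big\|_{\cO}.
\]
\end{proposition}

\begin{proof}
Write $N=N_{\tau,\lambda}(u)$, $\tilde\tau:=(\tau^2+|\lambda|)^{1/2}$, $\cL:=\cA\cap\Om\cap\{\delta<2/\tau\}$ and
\[
X:=\tau\|E\rho^{-1}F\|_\cA+\tau^3\|E(N+|F|)\|_\cO .
\]
Choose a cut-off $\zeta$ supported in $\mathcal K$ and equal to $1$ on $\cA\cap\{\delta\geq2/\tau\}$, with $|\nabla^k\zeta|\leq C\tau^k$ for $k\leq2$.

The vorticity $w:=\curl u$ belongs to $H^1_{\rm loc}(\Om)$ and solves $(\lambda-\Delta)w=\curl F$. Componentwise,
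\[
(\lambda-\Delta)(\zeta w)=\zeta\curl F-2\nabla\cdot(w\nabla\zeta)+w\Delta\zeta .
\]
The right-hand side has the form required in Lemma~\ref{lem:scalar}, with $|G|\leq C(|F|+\tau|w|\one_{\cL\cup\cO})$. That lemma, with $m=1$, gives
\begin{equation}\label{vort}
\tilde\tau\|E\rho^{-2}\zeta w\|\leq CX+C\tau^3\|EN\|_\cL .
\end{equation}

Next, $\Delta(\zeta u)$ is a combination of first derivatives of $\curl(\zeta u)$ and $\nabla\cdot(\zeta u)$. Lemma~\ref{lem:scalar}, with $m=2$ and with $0$ in place of $\lambda$, gives
\[
\|E\rho^{-3}N_{\tau,0}(\zeta u)\|\leq C\tau\|E\rho^{-2}\zeta w\|+C\tau^4\|Eu\|_{\cL\cup\cO}.
\]
We multiply by $\tilde\tau/\tau\geq1$ and use \eqref{vort}. Since $\rho^{-1}\leq\tau$, we obtain
\begin{equation}\label{almost}
\|E\rho^{-3}N\|_\cA\leq C_1X+C_1\tau^3\|EN\|_\cL .
\end{equation}

It remains to absorb the last term. Take a maximal $\tau^{-1}$-separated family $\{x_i\}$ among the points of $\partial\Om$ within distance $2/\tau$ of $\cA$. The balls $B(x_i,4/\tau)$ cover $\cL$. We apply Lemma~\ref{lem:wall} in the variable $\tau(x-x_i)$, with $b=\nabla\phi(x_i)$ and with $\lambda/\tau^2$ and $F/\tau^2$ in place of $\lambda$ and $F$. Regularity of the ball gives $b\cdot e\geq7c_0$, and $|b|\leq7c_0^{-8}$. So the lemma applies if $\eps(\theta)\leq1/K$ and $\tau$ is large.

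For large $\tau$, the balls $B(x_i,K/\tau)$ lie in $\cA\cup\cO$. On each of them, $\tau\phi$ differs by at most $1$ from its affine approximation at $x_i$. Moreover,
\[
\sum_i(1+\tau|x-x_i|)^{-10}\leq C(1+\tau\delta(x))^{-6}\leq C(\tau\rho)^{-6}.
\]
Summing over $i$, we therefore get
\[
\tau^3\|EN\|_\cL\leq C\eta^{1/2}\|E\rho^{-3}N\|_{\cA\cup\cO}+C_K\,\tau\|E\rho^{-1}F\|_{\cA\cup\cO},
\]
where $C$ does not depend on $\eta$. Fix $\eta$ with $C_1C\eta^{1/2}\leq1/2$, and set $\eps(\theta):=\min\{\eps_0,1/K\}$. Then \eqref{almost} yields $\|E\rho^{-3}N\|_\cA\leq CX$. The result follows because $\rho^{-2}\geq\tau$.
\end{proof}

\section{Counting the good scales}\label{sec:geo}

Let $\theta\in(0,1/2]$ and $\eps>0$ be given. For $x_0\in\partial\Om$ and $r>0$, we call the pair $(x_0,r)$ \emph{good} if there is a unit vector $e_0$ such that
\begin{equation}\label{good}
\begin{gathered}
B\big(x_0+re_0,(1-\theta/4)r\big)\ \text{ is $(\theta,\eps)$-regular},\\
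\delta(x_0+re_0)\geq c_0r,\qquad\delta(x_0+\theta re_0)\geq c_0\theta r .
\end{gathered}
\end{equation}
Otherwise, we call it \emph{bad}. Hypothesis (G) is used only in the following result.

\begin{proposition}\label{prop:geo}
Assume {\rm(G)} and let $\eta>0$. For an integer $J\geq1$, let $Z_J$ be the set of points $x_0\in\partial\Om$ such that more than $\eta J$ of the pairs $(x_0,\theta^j)$, $1\leq j\leq J$, are bad. There exist $C,c>0$, independent of $J$, such that $Z_J$ is covered by open balls whose radii add up to at most $Ce^{-cJ}$.
\end{proposition}

\begin{proof}
We may work in one of finitely many charts, take $J$ large and ignore a bounded number of scales.

\emph{The planar case.} Let $\partial\Om$ be the graph of a Lipschitz function $\gamma$. Call a dyadic interval $I$ \emph{flat} if $\gamma$ is within $\theta|I|/100$ of an affine function on the concentric interval $9I$. By Jones's square function estimate for Lipschitz graphs~\cite{Jo}, there is an integer $C_*$ such that
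\[
\sum_{I\subset I_0,\ I\text{ not flat}}|I|\leq C_*|I_0|\qquad\text{for every dyadic interval }I_0 .
\]
Consider the intervals below a fixed size that meet the chart, and let $Y_k$ be the set of points lying in at least $k$ non-flat ones. It is a union of dyadic intervals. Chebyshev's inequality on each maximal dyadic interval in $Y_k$ gives $|Y_{k+2C_*}|\leq|Y_k|/2$. Hence $|Y_k|\leq Ce^{-ck}$.

Suppose that the abscissa of $x_0$ lies in a flat interval with $r\leq|I|<2r$. In $B(x_0,4r)$, the boundary is then within $\theta r/8$ of a line through $x_0$. With $e_0$ the upward normal to this line, the closure of the ball in \eqref{good} lies in $\Om$, and $(x_0,r)$ is good. Thus $Z_J$ lies above $Y_k$ for some $k\geq\eta J-C$, which gives the covering.

\emph{Wedges in $\R^3$.} Let $x_k\in\partial\Om$, $r_k\to0$ and $\Om_k:=(\Om-x_k)/r_k$. We say that $(x_k,r_k)$ \emph{tends to a wedge} if there is a dihedral sector $W$, possibly a half-space, with $0$ on its edge and with the following properties:
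\begin{itemize}
\item $\overline{\Om_k}$ and $\R^3\setminus\Om_k$ converge locally, in the Hausdorff sense, to $\overline W$ and $\R^3\setminus W$;
\item near every compact part of either open face, $\partial\Om_k$ is a graph over that face, with Lipschitz constant tending to zero.
\end{itemize}
Up to subsequences, this property is preserved by $C^1$ diffeomorphisms. Indeed, their rescalings converge in $C^1_{\rm loc}$ to linear isomorphisms.

Such pairs are good for large $k$. To check this, let $e_0$ be the unit bisector of $W$ orthogonal to the edge, and let $\varphi$ be the half-opening. If $\varphi\geq\pi/2$, the closure of $B(e_0,1-\theta/4)$ lies in $W$. If $\varphi<\pi/2$, the interior cone condition gives $\sin\varphi\geq2c_0$. The ball is at distance $\theta/4$ from the edge, so its points on one face are at distance at least $c_0\theta/2$ from the other face. At such a point $x$, the inner normal $e$ satisfies $(e_0-x)\cdot e=\sin\varphi\geq2c_0$. In both cases $\dist(te_0,\partial W)\geq2c_0t$ for $t>0$. Hence \eqref{good} holds for large $k$.

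It remains to count the scales in the two models. Distances and volumes below are measured in the model $D$.

\emph{Polyhedra.} Let $\mathcal V$ be the set of vertices of a triangulation of $\partial D$, and let $\ell(x_0)$ be the distance from $x_0$ to its edges. Consider the conditions
\[
Kr\leq\min\{1,\dist(x_0,\mathcal V)\},\qquad\ell(x_0)\notin[r/K,Kr].
\]
A sequence of pairs satisfying them with $K\to\infty$ has a subsequence that tends to a wedge. So, for some fixed $K$, they imply that the corresponding pair in $\Om$ is good. Consequently,
\begin{equation}\label{count}
\#\{j\geq1:(x_0,\theta^j)\text{ is bad}\}\leq C+C\log_+\frac1{\dist(x_0,\mathcal V)} .
\end{equation}

\emph{Convex domains.} The density $\Theta(x_0,r):=|D\cap B(x_0,r)|/|B(x_0,r)|$ is non-increasing in $r$. Let $\kappa$ be the Gauss curvature measure of $\partial D$: $\kappa(S)$ is the area of the set of outer unit normals to support planes at points of $S$. It is a finite Borel measure. Consider the conditions
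\begin{equation}\label{cvx}
r\leq1/K,\qquad\Theta(x_0,r/K)-\Theta(x_0,Kr)\leq1/K,\qquad\kappa(B(x_0,r))\leq1/K .
\end{equation}
Take a sequence of pairs satisfying them with $K\to\infty$. A subsequence of the rescaled domains converges to an open convex set $W$ with $0\in\partial W$. The density of $W$ at $0$ does not depend on the radius, so $W$ is a cone.

The polar cone of $W$ has empty interior. Otherwise, there would be a spherical cap of directions $\nu$ with $\nu\cdot x\leq-c|x|$ on $W$. For large $k$, each of the functions $\nu\cdot x$ would attain its maximum on the closure of the rescaled domain at a point of the open unit ball. This contradicts the last condition in \eqref{cvx}.

It follows that $\overline W$ contains a line, so $W$ is a wedge. When convex functions converge locally uniformly to an affine function, so do their gradients. Hence the subsequence tends to a wedge. For some fixed $K$, therefore, \eqref{cvx} implies that the corresponding pair in $\Om$ is good.

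By monotonicity of $\Theta$, the first two conditions in \eqref{cvx} fail for a bounded number of scales $r=\theta^j$. Let $\mathcal V$ be a non-empty finite set containing the atoms of $\kappa$ of mass at least $1/(2K)$. By compactness, every sufficiently small ball that misses $\mathcal V$ has mass at most $1/K$. Thus \eqref{count} holds again.

In both models, \eqref{count} shows that $Z_J$ lies within distance $Ce^{-cJ}$ of a fixed finite set.
\end{proof}

\section{The observability inequality}\label{sec:obs}

From now on (G) is assumed. Constants may depend on $\Om$, $\omega$ and $M$, unless we say otherwise.

\subsection{A weight in time}

Let $u$ solve \eqref{ineq} on a time interval $[-h,h]$ with $h\leq1$. The energy estimate gives
\begin{equation}\label{energy}
\|u(t_2)\|\leq C\|u(t_1)\|\qquad\text{for }t_1\leq t_2 .
\end{equation}
Let $B\geq2/h$ and set
\[
\beta(t):=-\cosh(Bt),\qquad\Lambda:=\cosh(Bh),\qquad\mu:=B\Lambda^{1/2}.
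\]
Then
\begin{equation}\label{beta}
|\beta''|\leq B^2+B|\beta'|\ \text{ on }\R,\qquad|\beta'(t)|,\,|\beta''(t)|\leq8\mu^2\ \text{ for }|t|\leq h+2/\mu .
\end{equation}
Take $\chi\in C_c^\infty(-h,h)$ with $0\leq\chi\leq1$, $\chi=1$ for $|t|\leq h-1/B$ and $|\chi'|\leq CB$. Put
\[
U:=\chi e^\beta u,\qquad G:=\chi'e^\beta u .
\]
By maximal regularity, $U\in H^1(\R;H)\cap L^2(\R;D(A))$, and
\begin{equation}\label{eqU}
\pt U+(A-\beta')U=\mathbb P\mathcal F,\qquad|\mathcal F|\leq M(|U|+|\nabla U|)+|G| .
\end{equation}

\begin{proposition}\label{prop:key}
There exist $a=a(\Om)\in(0,1/20]$ and $\mu_0$ such that, if $\mu\geq\mu_0$ and $B\leq\mu^a$, then
\[
\|\nabla U\|\leq e^{3\mu^{3/2}}\big(\|U\|_{\omega\times\R}+\|G\|\big).
\]
\end{proposition}

The proof occupies the next two subsections. We suppose that
\begin{equation}\label{contra}
\|\nabla U\|=1,\qquad\|U\|_{\omega\times\R}+\|G\|\leq e^{-3\mu^{3/2}},
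\end{equation}
and we reach a contradiction for large $\mu$.

\subsection{A lower bound away from the exceptional set}

We square \eqref{eqU} and integrate in time, as in the classical proofs of backward uniqueness~\cite{AN}:
\[
\|\pt U\|^2+\|(A-\beta')U\|^2=\|\mathbb P\mathcal F\|^2-\int\beta''\|U(t)\|^2dt .
\]
At each time, $|\beta'|\|U(t)\|^2\leq\|\nabla U(t)\|^2+\|(A-\beta')U(t)\|\,\|U(t)\|$. With \eqref{beta}, \eqref{contra} and Young's inequality, this gives
\begin{equation}\label{qm}
\|\pt U\|+\|(A-\beta')U\|\leq CB,\qquad\|AU\|\leq C\mu^2 .
\end{equation}

Let $\sigma(t):=\max\{1,\beta'(t)\}^{1/2}$, so that $\sigma\leq C\mu$ on $[-h,h]$. Since $A$ is positive, $\|(A-\sigma^2)U\|\leq\|(A-\beta')U\|+\|U\|\leq CB$. Pairing with $U$, we get $\big|1-\|\sigma U\|^2\big|\leq CB\|U\|$. We also have $\|U\|\leq C$ and $\|U\|\leq\|\sigma U\|$. Hence
\[
\|\sigma U\|\geq c/B,\qquad\int\cE_{\sigma(t)}(U(t))\,dt\leq CB^2 .
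\]

Put $\ell:=\mu^{-9/8}$ and consider a set
\begin{equation}\label{S}
S=\{\delta<\ell\}\cup\bigcup_kB(x_k,s_k),\qquad x_k\in\partial\Om .
\end{equation}
Hardy's inequality $\|U/\delta\|\leq C\|\nabla U\|$ and Proposition~\ref{prop:mor} give
\[
\|\sigma U\|^2_{S\times\R}\leq C\mu^{-1/4}+CB^2\sum_ks_k .
\]
Suppose that $B\leq\mu^a$ with $a\leq1/20$, and that $\sum_ks_k\leq C\mu^{-5a}$. Then the right-hand side is $o(B^{-2})$ as $\mu\to\infty$. For large $\mu$, we conclude that
\begin{equation}\label{lower}
\|U\|_{(\Om\setminus S)\times\R}\geq\frac{c}{B\mu}\geq\mu^{-2}.
\end{equation}

\subsection{Propagation of smallness}

We first reduce \eqref{eqU} to a family of resolvent problems. Fix a real $\psi\in C_c^\infty(-1,1)$ with $\int\psi^2=1$, and let $\psi_s(t):=\mu^{1/2}\psi(\mu(t-s))$. For $s,\xi\in\R$, put
\[
u_{s,\xi}(x):=\frac1{\sqrt{2\pi}}\int e^{-i\xi t}\psi_s(t)U(x,t)\,dt,\qquad\lambda:=i\xi-\beta'(s).
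\]
Only the values $|s|\leq h+1/\mu$ matter, and for these $|\re\lambda|\leq8\mu^2$. We have $(\lambda+A)u_{s,\xi}=\mathbb PF_{s,\xi}$, where $F_{s,\xi}$ is the Fourier transform in $t$ of
\[
\psi_s\mathcal F+\psi_s'U+(\beta'(t)-\beta'(s))\psi_sU .
\]
By Plancherel's theorem, $\iint|u_{s,\xi}(x)|^2ds\,d\xi=\int|U(x,t)|^2dt$ for a.e.\ $x$, and the same holds for the gradients. By \eqref{beta},
\begin{equation}\label{Fs}
\iint|F_{s,\xi}(x)|^2ds\,d\xi\leq C\int\big(\mu^2|U|^2+|\nabla U|^2+|G|^2\big)(x,t)\,dt .
\end{equation}
Define
\[
\cN(x):=\Big(\iint N_{1,\lambda}(u_{s,\xi})(x)^2\,ds\,d\xi\Big)^{1/2}.
\]
We call a set $S'\subset\R^d$ \emph{$n$-small} if $\|\cN\|_{S'}\leq e^{-n}$.

From \eqref{qm} we get $\iint|\lambda|^2\|u_{s,\xi}\|^2ds\,d\xi\leq C\mu^4$, so $\|\cN\|\leq C\mu$. Fix a ball $\omega'\Subset\omega$. Interior regularity gives $\|U(t)\|_{H^2(\omega')}\leq C\|AU(t)\|$. By interpolation and the Cauchy--Schwarz inequality, $\|\cN\|^2_{\omega'}\leq C\mu^2\|U\|_{\omega\times\R}$. Thus $\omega'$ is $\mu^{3/2}$-small.

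\begin{lemma}\label{lem:three}
Let $c_1:=(c_0/8)^7/2$. For each $\theta\in(0,1/2]$, there exist $R_0,C>0$ with the following property. Suppose that $B(z,R)$ is $(\theta,\eps(\theta))$-regular and
\[
\mu^{-2}\leq R\leq R_0,\qquad C(\mu R+\log\mu)\leq n\leq\mu^{3/2}.
\]
If $B(z,c_0R/2)$ is $n$-small, then $B(z,(1-\theta/2)R)$ is $c_1\theta n$-small.
\end{lemma}

\begin{proof}
Let $\tau:=2c_1n$. For large $C$, we have $\tau\geq\max\{\tau_1,3\mu R\}$. We apply Proposition~\ref{prop:car} to each $u_{s,\xi}$ in the variable $(x-z)/R$, and keep the names $E,\rho,\cA,\cO$ for the transported objects. In the original variables, the inequality holds with $N_{\tau/R,\lambda}(u_{s,\xi})$ and $RF_{s,\xi}$ in place of $N_{\tau,\lambda}(u)$ and $F$.

Square it and integrate in $(s,\xi)$. By \eqref{Fs} and $\mu\leq\tau/R$, the terms in $U$ and $\nabla U$ on $\cA$ are absorbed by the left-hand side if $R_0$ is small. Since $1\leq\rho^{-1}\leq\tau$, we are left with
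\[
\|E\cN\|_\cA\leq C\tau^3R^{-1}\big(\|E\cN\|_\cO+\|EG\|_{(\cA\cup\cO)\times\R}\big).
\]
We have $E\leq e^n$ on $\cA\cup\cO$. So $G$ and the inner part of $\cO$ each contribute at most $1$ to the bracket. On the outer part of $\cO$, we have $E\leq E_0:=\exp(\tau(1-\theta/4)^{-7})$. On $B(z,(1-\theta/2)R)$, we have $E\geq e^{\theta\tau}E_0$. Therefore
\[
\|\cN\|_{B(z,(1-\theta/2)R)}\leq C\mu^8e^{-\theta\tau}+e^{-n}\leq e^{-\theta\tau/2}. \qedhere
\]
\end{proof}

It is essential that $c_1$ does not depend on $\theta$. For $x_0\in\partial\Om$ and small $r$, let
\begin{align*}
K(x_0,r)&:=\{x:|x-x_0|\leq2r,\ \delta(x)\geq c_0r/2\},\\
K^*(x_0,r)&:=\{x:|x-x_0|\leq3r,\ \delta(x)\geq c_0\theta r/2\}.
\end{align*}
The cone condition shows that $K(x_0,r)$ contains a ball of radius $c_0r/2$.

In a Lipschitz domain, two points $x,x'$ can be joined by a curve of length at most $C|x-x'|$ on which $\delta\geq c\min\{\delta(x),\delta(x')\}$. We apply Lemma~\ref{lem:three}, with parameter $1/2$, to chains of interior balls along such curves. This gives $c_2=c_2(\Om)$ and $c_3=c_3(\Om,\theta)$ in $(0,1)$ such that:
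\begin{enumerate}
\item[(a)] if a ball of radius $c_0r/2$ contained in $K(x_0,r)$ is $n$-small, then $K(x_0,r)$ is $c_2n$-small;
\item[(b)] if $K(x_0,r)$ is $n$-small, then $K^*(x_0,r)$, which contains $K(x_0,\theta r)$, is $c_3n$-small.
\end{enumerate}
Good pairs, defined with $\eps=\eps(\theta)$, give a better step:
\begin{enumerate}
\item[(c)] if $(x_0,r)$ is good and $K(x_0,r)$ is $n$-small, then $K(x_0,\theta r)$ is $c_1c_2\theta n$-small.
\end{enumerate}
Indeed, let $B(z,R)$ be the ball in \eqref{good}. Then $B(z,c_0R/2)\subset K(x_0,r)$. The ball $B(x_0+\theta re_0,c_0\theta r/2)$ lies in both $B(z,(1-\theta/2)R)$ and $K(x_0,\theta r)$. So (c) follows from Lemma~\ref{lem:three} and (a).

For large $\mu$, these three statements are valid whenever
\begin{equation}\label{range}
\mu^{-3/2}\leq r\leq r_0,\qquad C(\mu r+\log\mu)\leq n\leq\mu^{3/2},
\end{equation}
where $r_0$ and $C$ may depend on $\theta$.

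We now fix the parameters. Choose $\theta$ with $\theta^{1/8}\leq c_1c_2$, and then $\eta>0$ with $c_3^\eta\geq\theta^{1/16}$. Let $J$ be the least integer with $\theta^J\leq\ell$. By Proposition~\ref{prop:geo}, the set $Z_J$ is covered by open balls whose radii add up to at most $C\mu^{-5a}$, for some $a\in(0,1/20]$. The numbers $\theta$, $\eta$ and $a$ depend only on $\Om$.

Fix $j_0\geq1$ with $\theta^{j_0}\leq r_0$. A fixed finite family of chains starting in $\omega'$ shows that $\{\delta\geq c_0\theta^{j_0}/2\}$ is $c\mu^{3/2}$-small. Let $x_0\in\partial\Om\setminus Z_J$. We use (c) at the good scales and (b) at the bad ones. For $j_0\leq j\leq J$, we find that $K(x_0,\theta^j)$ is $n_j$-small, with
\[
n_j\geq c\mu^{3/2}(c_1c_2\theta)^jc_3^{\eta J}\geq c\mu^{3/2}\theta^j\theta^{3J/16}\geq c\mu^{3/2-27/128}\theta^j\geq\mu^{5/4}\theta^j .
\]
Since $\theta^j\geq\theta\mu^{-9/8}$, this bound also shows, inductively, that \eqref{range} holds at every step. One more use of (b) gives
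\begin{equation}\label{small}
K^*(x_0,\theta^j)\ \text{ is $c\mu^{1/8}$-small}\qquad(x_0\in\partial\Om\setminus Z_J,\ \ j_0\leq j\leq J).
\end{equation}

Let $O_k$ be those connected components of the union of the covering balls that meet $\partial\Om$. Then $\sum_k\diam O_k\leq C\mu^{-5a}$. Define $S$ by \eqref{S}, with $x_k\in O_k\cap\partial\Om$ and $s_k:=3\diam O_k$.

Let $x\in\Om\setminus S$ with $\delta(x)\leq\theta^{j_0}$, and let $x'$ be a nearest boundary point. As $r_0$ is small, $\partial\Om\cap\overline{B(x',\delta(x))}$ contains an arc through $x'$ of diameter at least $\delta(x)$. If this arc were contained in $Z_J$, it would lie in a single $O_k$, and $x$ would belong to $B(x_k,s_k)$. So there is $x_0\in\partial\Om\setminus Z_J$ with $|x-x_0|\leq2\delta(x)$. If $\theta^{j+1}<\delta(x)\leq\theta^j$, then $j_0\leq j\leq J$ and $B(x,\ell/2)\subset K^*(x_0,\theta^j)$.

The set of these points $x$ is covered by $C\ell^{-d}$ such balls, and the rest of $\Om\setminus S$ is $c\mu^{3/2}$-small. By \eqref{small},
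\[
\|U\|_{(\Om\setminus S)\times\R}\leq\|\cN\|_{\Om\setminus S}\leq C\mu^{2}e^{-c\mu^{1/8}}.
\]
This contradicts \eqref{lower} for large $\mu$, and Proposition~\ref{prop:key} is proved. \Fin

\subsection{Proof of Theorem~\ref{thm:obs}}

Let $\Lambda$ be large, put $h:=\Lambda^{-a/4}$, and define $B$ by $\cosh(Bh)=\Lambda$. Then $B\leq\Lambda^{a/2}\leq\mu^a$ and $\mu^{3/2}\leq\Lambda^{4/5}$.

We have $\beta\leq-\Lambda/e$ on the support of $\chi'$, and $\beta\geq-2$ for $|t|\leq1/B$. By \eqref{energy},
\[
\|G\|\leq CBe^{-\Lambda/e}\|u(-h)\|,\qquad\|u(h)\|\leq CB^{1/2}\|\nabla U\| .
\]
Also $|U|\leq|u|$. We apply Proposition~\ref{prop:key} and translate in time. For $\Lambda\geq\Lambda_*$ and any interval $[t,t']\subset[0,T]$ of length $2\Lambda^{-a/4}$, we obtain
\begin{equation}\label{tele}
e^{-\Lambda/8}\|u(t')\|\leq e^{-\Lambda/16}\|u\|_{Q_\omega}+e^{-\Lambda/4}\|u(t)\| .
\end{equation}

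We conclude with a telescoping sum, as in~\cite{Mi}. Let $\Lambda_k:=2^k\Lambda_0$ and $t_k:=\sum_{j\geq k}2\Lambda_j^{-a/4}$. With $\Lambda_0:=CT^{-4/a}$ and $C$ large, we have $\Lambda_0\geq\Lambda_*$ and $t_0\leq T$. Apply \eqref{tele} on $[t_{k+1},t_k]$ with $\Lambda=\Lambda_k$, and add over $k\geq0$. The result is
\[
e^{-\Lambda_0/8}\|u(t_0)\|\leq C\|u\|_{Q_\omega}.
\]
In view of \eqref{energy}, the theorem holds with $\alpha=4/a$. \Fin

\section{Controllability of the Oseen and Navier--Stokes systems}\label{sec:con}

\begin{proof}[Proof of Corollary~\ref{cor:oseen}]
It is enough to consider $T\leq1$. After reversing time, the solutions $\varphi$ of the adjoint of \eqref{Oseen} satisfy \eqref{ineq} with $M=C(\|b_1\|_\infty+\|b_2\|_\infty)$. By Theorem~\ref{thm:obs}, the linear form $\varphi|_{Q_\omega}\mapsto-(y_0,\varphi(0))$ is well defined and has norm at most $\exp(CT^{-\alpha})\|y_0\|$. Represent it by $v\in L^2(Q_\omega)^d$ with the same norm. For every $\varphi(T)\in H$,
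\[
(y(T),\varphi(T))=(y_0,\varphi(0))+\iint_{Q_\omega}v\cdot\varphi\,dx\,dt=0 .
\]
Hence $y(T)=0$.
\end{proof}

\begin{remark}{\rm
One can steer the state to zero at time $T/2$ and then switch the control off. Under (G), the weighted functional of~\cite{FMS} is therefore finite on some state-control pair, however fast its weights blow up as $t\to T$. This applies to the Stokes system in the square used there, and to its linearizations around bounded flows.
}\Fin
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:NS}]
We iterate over shrinking time intervals, in the spirit of~\cite{LTT}. The difference $z=y-\bar y$ must solve \eqref{Oseen} with $b_1=b_2=\bar y$ and with the additional source $g:=-\nabla\cdot(z\otimes z)$.

Let $I=(t_0,t_0+\tau)\subset(0,T)$ be a short interval, and let $z(t_0)\in H$ be given. Corollary~\ref{cor:oseen} provides a control $v$, supported in the first half of $I$, such that the linear solution $z^{\rm lin}$ starting from $z(t_0)$ vanishes on the second half. The Galerkin method provides a weak solution $z$ of the nonlinear problem with the same data and control, such that
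\begin{equation}\label{nl}
\|v\|_{\omega\times I}+\|z\|_{L^\infty(I;H)}+\|z\|_{L^2(I;V)}\leq\exp(C\tau^{-\alpha})\|z(t_0)\| .
\end{equation}
Since $V\subset L^4(\Om)^d$, we have $\|g\|_{L^1(I;V')}\leq C\|z\|^2_{L^2(I;V)}$. By Duhamel's formula, $w:=z-z^{\rm lin}$ satisfies
\[
\|w(t)\|\leq C\int_{t_0}^t(t-s)^{-1/2}\big(\|w(s)\|+\|g(s)\|_{V'}\big)\,ds .
\]
For small $\tau$, integration over $I$ gives $\|w\|_{L^1(I;H)}\leq C\tau^{1/2}\|g\|_{L^1(I;V')}$. Hence there is a time $t_1$ in the second half of $I$ such that
\[
\|z(t_1)\|=\|w(t_1)\|\leq\exp(C\tau^{-\alpha})\|z(t_0)\|^2 .
\]

We start at $t_0=0$ and repeat this step with the lengths $\tau_*(k+1)^{-2}$, $k\geq0$, where $\tau_*\leq T/2$ is small and fixed. We get times $t_k$ increasing to some $t_\infty<T$. The numbers $\eps_k:=\|z(t_k)\|$ satisfy
\[
\eps_{k+1}\leq\exp\big(C(k+1)^{2\alpha}\big)\,\eps_k^2 .
\]
The series $\sum2^{-k}(k+1)^{2\alpha}$ converges, so $\eps_k\leq(C'\eps_0)^{2^k}$ for some $C'$.

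Suppose that $\eps_0\leq1/(2C')$. Then the bounds \eqref{nl} on the successive intervals are summable. The concatenated control belongs to $L^2$. The concatenated state is a weak solution on $[0,t_\infty)$, lies in the energy space, and tends to zero in $H$ as $t\to t_\infty$. We extend both by zero up to time $T$ and set $y:=\bar y+z$.
\end{proof}

\section{Summary and further comments}\label{sec:end}

Under hypothesis (G), we have proved an observability inequality for the Stokes system with arbitrary bounded terms of order zero and one. It gives null controllability of the Oseen system and local exact controllability to bounded Navier--Stokes trajectories. When $d=2$, the weak solution in Theorem~\ref{thm:NS} is the only one associated with the control. When $d=3$, the theorem asserts its existence, and we make no claim of uniqueness.

Several questions are left open.
\begin{itemize}
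\item The exponent $\alpha$ given by the proof is large and depends on $\Om$. It is natural to ask whether $\alpha=1$ is admissible in Theorem~\ref{thm:obs}, as it is for the Stokes system in smooth domains~\cite{CL}.
\item The proof applies to every Lipschitz domain for which the conclusion of Proposition~\ref{prop:geo} holds. It does not cover arbitrary Lipschitz domains of $\R^3$, because Proposition~\ref{prop:mor} discards sets of small length and not sets of small area.
\item We have not obtained a global Carleman inequality with explicit Fursikov--Imanuvilov weights in a domain with corners. Such an inequality would be useful for the quantitative analysis of the algorithms in~\cite{FMS}.
\end{itemize}

\end{document}
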